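# One Third Is Optimal for Directional DR-Submodular Maximization on Lattices of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakashima and Maehara introduced directional DR-submodular functions to explain why greedy methods succeed in subspace selection. For unconstrained non-monotone maximization on modular lattices they proved the ratio $1/3$, whereas $1/2$ is achievable on distributive lattices. We ask whether this loss is caused by the algorithm or by the lattice, and we show that it is caused by the lattice. On the subspaces of $\mathbb F_q^n$, the best ratio achievable with $Q$ queries is $1/3+\Theta(n^{-2}\log_q Q)$ for $q^{4n}\le Q\le q^{n^2}$. On the subspaces of $\mathbb R^n$, any constant improvement over $1/3$ needs $\exp(\Omega(n^2))$ queries, even for Lipschitz objectives. Both bounds hold for randomized algorithms that can perform exact greedy steps. In contrast, for strong DR-submodular functions on the subspaces of $\mathbb F_q^n$, we obtain the ratio $1-4/\sqrt n$ with $n+1$ queries.

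## 1 Introduction

**Background and motivation.** Let $\mathcal L$ be a lattice, such as the lattice $\mathcal L(\mathbb F^n)$ of all subspaces of $\mathbb F^n$. Given oracle access to $f\colon\mathcal L\to\mathbb R_{\ge0}$, we consider the problem

$$\text{maximize } f(X)\quad\text{subject to } X\in\mathcal L. \tag{1.1}$$

Natural functions of a subspace, including the objective of principal component analysis, violate the usual submodular inequality. Nakashima and Maehara [11] therefore relaxed the *strong* diminishing returns (DR) property to two *directional* ones, called downward and upward DR-submodularity. When $f$ has both and $\mathcal L$ is modular of finite height, their double greedy algorithm solves (1.1) with ratio $1/3$.

On distributive lattices the strong and directional properties coincide [11], and the optimal ratio is $1/2$ [3, 4, 6]. This leads to our question: what happens to the threshold $1/2$ on the lattice of subspaces, where the two properties differ?

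**Existing approach.** In other settings, the ratio $1/3$ of double greedy has been raised to $1/2$ by randomization. This was done for sets in [3] and for distributive lattices in [6]. For continuous submodular functions on a box, the ratio $1/3$ of [2] was improved to $1/2$ in [12].

For sets, the improvement rests on a simple fact. Of the two moves "add $e$" and "delete $e$", one agrees with the optimal solution. This fails for subspaces. If we add a line to the lower solution, or cut the upper solution by a hyperplane, then typically both moves disagree with the optimum. This defeats the known analysis, but it does not exclude other algorithms.

**Our approach.** We hide a random subspace $O$ of dimension $n/2$ and describe a subspace $X$ by two numbers,

$$u=\dim(X\cap O),\qquad v=\operatorname{codim}(X+O).$$

For a fixed $X$, the product $uv$ is small with overwhelming probability. An algorithm therefore sees only points near two sides of the square of pairs $(u,v)$, while $O$ lies at the opposite corner. For a hidden random *set*, it would see a diagonal of the square. The extra room lets us construct a function that depends only on $\dim X$ on the visible region and is almost three times larger at $O$.

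**Our contributions.**

1. We show that $1/3$ is optimal. Over finite fields, we determine up to a constant factor the advantage over $1/3$ that $Q\ge q^{4n}$ queries can buy (Theorem 11). Over the reals, we prove the lower bound for functions with a dimension-free Lipschitz constant (Theorem 12).
2. We show that for strong DR-submodular functions on $\mathcal L(\mathbb F_q^n)$ the optimal ratio tends to $1$ (Theorem 13).
3. We show that on subspace lattices, downward and upward DR-submodularity are both equivalent to one local condition (Proposition 3). On every modular lattice of finite height, the downward property alone gives the ratio $1/3$ (Theorem 10).

When the number of queries is polynomial in the number of join-irreducible elements, the asymptotic thresholds are thus as follows.

| | strong DR | directional DR |
|---|---|---|
| distributive lattices | $1/2$ [4, 6] | $1/2$ [4, 6, 11] |
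| $\mathcal L(\mathbb F_q^n)$ | $\mathbf 1$ | $\mathbf{1/3}$ |

The proofs are collected in the Appendix.

**Related work.** To our knowledge, the best previous bounds for directional DR-submodular functions on modular lattices were the guarantee $1/3$ of [11] and the barrier $1/2$ inherited from set functions [4]. Huang and Borodin [7] proved unconstrained bounds below $1/2$ for restricted classes of greedy-like algorithms. Oracle bounds below $1/2$ are known for submodular problems with constraints; see [13] and the recent works [1, 5]. Our bounds restrict neither the algorithm nor the feasible set.

The method of making an objective agree exactly with a symmetric function on all likely queries is due to Feige, Mirrokni and Vondrák [4] and Vondrák [15]. We use this method with a new geometry and a new objective. Maehara and Nakashima [8, Proposition 9] proved that the downward property is equivalent to its order dual for functions whose increments lie in $\{0,1\}$. Our Proposition 3 treats arbitrary real functions on subspace lattices.

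## 2 Preliminaries

All lattices are modular and of finite height, with least element $\bot$ and greatest element $\top$. We write $X\prec Y$ if $Y$ covers $X$, and then call $X$ and $Y$ *neighbors*. If $X\prec Y\prec Z$, we call $Y$ a *middle element* of $[X,Z]$.

We recall the definitions of [11], with additive gap zero. A join-irreducible element $a$ is *admissible* for $X$ if $a\not\le X$ and every element strictly below $a$ is below $X$. A function $f$ is *downward DR-submodular* if, for all $X\le Y$ and all $b$ admissible for $Y$, there is $b'$ admissible for $Y$ such that $Y\vee b'=Y\vee b$ and

$$f(Y\vee b)-f(Y)\le f(X\vee a)-f(X)\quad\text{for all } a\le b' \text{ admissible for } X. \tag{2.1}$$

We need the other two notions only on a *vector lattice* $\mathcal L(\mathbb F^n)$. There, the admissible elements for $X$ are the lines not contained in $X$.

- $f$ is *upward DR-submodular* if, for every line $a\not\le X$ and every $Y\ge X\vee a$, there is $\mathring Y$ with $X\le\mathring Y\prec Y$ and $a\not\le\mathring Y$ such that $f(X\vee a)-f(X)\ge f(Y)-f(\mathring Y)$.
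- $f$ is *strong DR-submodular* if $f(X\vee a)-f(X)\ge f(Y\vee a)-f(Y)$ for all $X\le Y$ and all lines $a\not\le Y$.

A function that is both downward and upward DR-submodular is *bidirectional DR-submodular*.

A *value query* at $X$ returns $f(X)$. A *neighborhood query* at $X$ returns the values of $f$ at $X$ and at all its neighbors, even if there are infinitely many. One neighborhood query thus suffices for an exact greedy step. A randomized algorithm has *ratio* $\rho$ on a class of functions if its output $X$ satisfies $\mathbb E f(X)\ge\rho\max f$ for every $f$ in the class. Running time is not restricted.

For a real subspace $X$, we denote the orthogonal projection onto $X$ by $\Pi_X$. The Frobenius norm is $\|\cdot\|_F$.

## 3 Directional DR-submodularity as a local property

The definitions above compare elements that may be far apart. We replace them by a condition on intervals of height two.

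**Definition 1 (Pairing property).** A function $f$ has the *pairing property* if, whenever $X\prec Y\prec Z$, there is a middle element $Y'$ of $[X,Z]$, possibly equal to $Y$, such that

$$f(Y)+f(Y')\ge f(X)+f(Z). \tag{3.1}$$

We call $Y'$ a *partner* of $Y$.

On a finite lattice, this says that $f(X)+f(Z)$ is at most the sum of the smallest and the largest middle value. The property is unchanged if the order is reversed. It lets us move an increment up or down the lattice.

**Lemma 2.** Let $f$ have the pairing property and let $A\le X\prec Y\le B$. Then there are $A'$ and $B'$ with $A\prec A'\le Y$ and $X\le B'\prec B$ such that

$$f(B)-f(B')\le f(Y)-f(X)\le f(A')-f(A).$$

On a vector lattice, we may also require $A'\vee X=Y$ and $B'\wedge Y=X$.

**Proposition 3.** Every downward DR-submodular function has the pairing property. On a vector lattice, downward DR-submodularity, upward DR-submodularity and the pairing property are equivalent.

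## 4 Hard examples

Throughout this section, $n=2m$ and $0<\eta\le1/3$.

### 4.1 A function of two variables

Define a symmetric function $G$ on $[0,\infty)^2$ by

$$G(x,y)=G(y,x)=xy^2-\frac{y^3}{3}-\eta(x+y)\qquad(x\le y).$$

Its derivative in the direction $(1,1)$ is $2(xy-\eta)$. We can therefore flatten it in that direction below the hyperbola $xy=\eta$ without creating a kink. For $z\in\mathbb R$, let $(x_z,y_z)$ be the positive solution of $xy=\eta$, $y-x=z$. Put $H(z)=G(x_z,y_z)$ and

$$g(x,y)=\begin{cases}H(y-x)-H(1)&\text{if } xy\le\eta,\\ G(x,y)-H(1)&\text{if } xy\ge\eta.\end{cases} \tag{4.1}$$

Let $\gamma=H(0)-H(1)$, and let $C=\{(s,-s'):s,s'\ge0\}$.

**Lemma 4.** The function $H$ is even and concave, and $g$ is continuously differentiable. Moreover:

- (a) $g(p+e)+g(p+e')\ge g(p)+g(p+e+e')$ whenever $e,e'\in C$ and the four points lie in $[0,1]^2$.
- (b) On $[0,1]^2$, we have $g\ge0$ and $|\partial_xg|,|\partial_yg|\le4/3$.
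- (c) $g(1,1)\ge1/3$ and $\gamma/g(1,1)\le1/3+2\eta$.

We transfer $g$ to the lattice through a function that measures overlap with a subspace.

**Definition 5 (Profile).** For $u\colon\mathcal L(\mathbb F^n)\to\mathbb R$, put $v(X)=u(X)+m-\dim X$. We call $u$ a *profile* if:

- (i) $0\le u,v\le m$ everywhere, and $u(O)=v(O)=m$ for some $O$;
- (ii) $0\le u(Y)-u(X)\le1$ whenever $X\prec Y$;
- (iii) whenever $X\prec Y\prec Z$, some middle element $Y'$ satisfies $u(Y)+u(Y')=u(X)+u(Z)$.

**Proposition 6.** For every profile $u$, the function

$$f_u(X)=g\big(u(X)/m,\ v(X)/m\big)$$

is nonnegative and bidirectional DR-submodular.

We call $X$ *exposed* if $uv>\eta m^2$ at $X$ or at one of its neighbors.

**Lemma 7.** Let $u$ be a random profile for which each fixed $X$ is exposed with probability at most $\delta$. Then every algorithm making at most $Q$ neighborhood queries has ratio at most $1/3+2\eta+(Q+1)\delta$ on the functions $f_u$.

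### 4.2 Intersection with a hidden subspace

**Proposition 8.** For every $m$-dimensional $O\le\mathbb F_q^n$, the function $u(X)=\dim(X\cap O)$ is a profile. If $O$ is uniformly random, then for every fixed $X$ and every $s\ge0$,

$$\Pr[u(X)v(X)>s]\le4q^{-s}.$$

Thus the product that governs the derivative of $G$ also governs the probability of a query. This is why the trade-off in Theorem 11 has the correct order.

### 4.3 Principal component analysis in hidden coordinates

Over the reals, $\dim(X\cap O)$ is discontinuous, and we replace it by a smooth profile. For an $m$-dimensional $O\le\mathbb R^n$, define

$$T=\Pi_O+\varepsilon^{-1}\Pi_{O^\perp},\qquad u(X)=\operatorname{tr}(\Pi_O\Pi_{TX}). \tag{4.2}$$

This is the objective of principal component analysis, evaluated at $TX$, with an orthonormal basis of $O$ as the data.

**Proposition 9.** Let $0<\varepsilon\le1/12$ and $n\ge6/\varepsilon$. The function $u$ in (4.2) is a profile. Both $u$ and $v$ are $(\sqrt m/\varepsilon)$-Lipschitz with respect to $\|\Pi_X-\Pi_{X'}\|_F$. If $O$ is uniformly random, then for every fixed $X$,

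$$\Pr\big[\min\{u(X),v(X)\}>3\varepsilon m+2\big]\le\exp(-c\,\varepsilon^4n^2),$$

where $c>0$ is a universal constant.

## 5 Algorithms and lower bounds

### 5.1 Double greedy

Algorithm 1 is the algorithm of [11], started from an arbitrary lower element. As in [11], we assume that its maxima are attained.

> **Algorithm 1.** Double greedy from $A_0$.
>
> 1. Set $A=A_0$ and $B=\top$.
> 2. While $A\ne B$:
>    - Choose $A'$ with $A\prec A'\le B$ maximizing $\alpha=f(A')-f(A)$.
>    - Choose $B'$ with $A\le B'\prec B$ maximizing $\beta=f(B')-f(B)$.
>    - If $\alpha\ge\beta$, set $A\leftarrow A'$. Otherwise set $B\leftarrow B'$.
> 3. Return $A$.

The next guarantee uses the potential argument of [3, 11]. Lemma 2 makes the upward assumption unnecessary.

**Theorem 10.** Let $f$ be downward DR-submodular on a modular lattice of finite height. The output $X$ of Algorithm 1 satisfies

$$3f(X)\ge f(W)+f(A_0)+f(\top)\quad\text{for every } W\ge A_0.$$

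In particular, the algorithm has ratio $1/3$ when $f\ge0$ and $A_0=\bot$.

On $\mathcal L(\mathbb F^n)$ the algorithm makes $2n$ neighborhood queries. We now show that far more queries gain almost nothing.

### 5.2 Subspaces over a finite field

**Theorem 11.** Let $q$ be a prime power and let $n\ge4$ be even. Consider the nonnegative bidirectional DR-submodular functions on $\mathcal L(\mathbb F_q^n)$.

- (a) Every randomized algorithm making at most $Q$ neighborhood queries has ratio at most
$$\frac13+\frac{8\log_q(Q+1)+14n}{n^2}.$$
- (b) For each integer $1\le k\le n$, a deterministic algorithm has ratio $1/3+k/(3n)$ and makes at most $4q^{(k+1)n}$ value queries.
- (c) If $Q=q^{\lambda n^2}$ with $4/n\le\lambda\le1$, then the optimal ratio with $Q$ queries of either kind lies between $1/3+\lambda/12$ and $1/3+12\lambda$.

The lattice has fewer than $q^n$ join-irreducible elements. A number of queries polynomial in this quantity therefore gives only $1/3+O(1/n)$. The lattice has $q^{n^2/4+O(n)}$ elements in total. Hence, for small fixed $\varepsilon$ and large $n$, the query complexity of the ratio $1/3+\varepsilon$ is $|\mathcal L|^{\Theta(\varepsilon)}$.

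### 5.3 Real subspaces

**Theorem 12.** Let $0<\varepsilon\le1/12$ and let $n\ge6/\varepsilon$ be even. Consider the nonnegative bidirectional DR-submodular functions on $\mathcal L(\mathbb R^n)$ that satisfy

$$|f(X)-f(X')|\le\frac{12}{\varepsilon}\cdot\frac{\|\Pi_X-\Pi_{X'}\|_F}{\sqrt n}\cdot\max f\quad\text{for all } X,X'. \tag{5.1}$$

On this class, every randomized algorithm making at most $Q$ neighborhood queries has ratio at most

$$\frac13+8\varepsilon+(Q+1)\exp(-c\,\varepsilon^4n^2).$$

The exponent $n^2$ is optimal. Indeed, the matrices $\Pi_X/\sqrt n$ lie in the unit ball of $\mathbb R^{n^2}$, so they have an $(\varepsilon^2/12)$-net of size at most $(36/\varepsilon^2)^{n^2}$. Under (5.1), the best point of this net has ratio $1-\varepsilon$.

### 5.4 Strong DR-submodular functions

Strong DR-submodularity implies (3.1) for *all* pairs of distinct middle elements. So does lattice submodularity, that is, $f(Y)+f(Y')\ge f(Y\wedge Y')+f(Y\vee Y')$. Under this stronger condition, no subspace can be much better than a random one of suitable dimension.

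**Theorem 13.** Let $f\ge0$ be strong DR-submodular or lattice submodular on $\mathcal L(\mathbb F_q^n)$. Sample one uniformly random subspace of each dimension $0,\dots,n$, and return the best. This algorithm has ratio $1-4/\sqrt n$.

## 6 Conclusion

On lattices of subspaces, the threshold $1/2$ splits in two. It rises to $1$ for strong DR-submodular functions over finite fields, and it falls to $1/3$ for directional ones. In particular, the guarantee of Nakashima and Maehara for modular lattices cannot be improved.

Our lower bounds concern the whole directional class in the oracle model. They leave open the approximability of explicit subclasses, such as the quantum cut functions of [11]. Also, for fixed $q$, our bound is quasi-polynomial in the number of join-irreducible elements, as it must be on $\mathcal L(\mathbb F_q^n)$. We do not know whether some other modular lattices require exponentially many queries in this parameter to beat $1/3$.

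# Appendix

## A Proofs

**Proof of Lemma 2.** We first show that on a vector lattice every middle element $Y$ of $[X,Z]$ has a partner other than itself. Put $S=f(X)+f(Z)$, and suppose that $Y$ is its own only partner. Take a middle element $W\ne Y$ and a partner $W'$ of $W$. Partnership is symmetric, so $W'\ne Y$. Neither $W$ nor $W'$ is a partner of $Y$, and hence

$$f(W),\,f(W')<S-f(Y)\le S/2.$$

This contradicts $f(W)+f(W')\ge S$.

We construct $B'$ by induction on the height of $[Y,B]$. If $Y=B$, take $B'=X$. Otherwise choose $Z$ with $Y\prec Z\le B$ and a partner $Y'$ of $Y$ in $[X,Z]$. Then $f(Z)-f(Y')\le f(Y)-f(X)$, and the induction hypothesis for $Y'\prec Z\le B$ gives the required $B'$.

On a vector lattice we choose $Y'\ne Y$. By induction $B'\wedge Z=Y'$, and so $B'\wedge Y=Y'\wedge Y=X$. Reversing the order gives $A'$. ∎

**Proof of Proposition 3.** Let $f$ be downward DR-submodular and let $X\prec Y\prec Z$. Take $b$ minimal subject to $b\le Z$ and $b\not\le Y$. It is join-irreducible and admissible for $Y$, and $Y\vee b=Z$. Let $b'$ be as in (2.1), and take $a$ minimal subject to $a\le b'$ and $a\not\le X$. Then $a$ is admissible for $X$, so $X\wedge a\prec a$. By modularity, $X\prec X\vee a\le Z$. Inequality (2.1) now says that $X\vee a$ is a partner of $Y$.

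Now let the lattice be a vector lattice. Write $Y=X\vee a$ for a line $a$. The upward property, applied to $X$, $a$ and $Z$, also gives a partner of $Y$.

Conversely, assume the pairing property. Let $b\not\le X$ be a line, let $Y=X\vee b$, and apply Lemma 2 with any $A\le X$ and $B\ge Y$. Write $A'=A\vee b'$ for a line $b'$. Then $X\vee b'=Y$ and $f(X\vee b)-f(X)\le f(A\vee b')-f(A)$, which is the downward property. Next, $B'\wedge Y=X$ gives $b\not\le B'$, so $B'$ witnesses the upward property. ∎

**Proof of Lemma 4.** For $x\le y$,

$$\partial_xG=y^2-\eta,\qquad \partial_yG=2xy-y^2-\eta. \tag{A.1}$$

These two expressions agree on the diagonal, so the symmetric function $G$ is $C^1$. On the whole quadrant,

$$\partial_xG+\partial_yG=2(xy-\eta). \tag{A.2}$$

The right side vanishes on the hyperbola, and $y_z-x_z=z$. The chain rule therefore gives

$$H'(z)=\partial_yG(x_z,y_z)=-\partial_xG(x_z,y_z).$$

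Hence the two branches of (4.1) have equal values and equal gradients on the hyperbola, and $g$ is $C^1$.

The function $H$ is even because $G$ is symmetric. For $z\ge0$,

$$-H'(z)=y_z^2-\eta=y_zz=z^2+x_zz\in[z^2,\ z^2+\eta], \tag{A.3}$$

where we used $x_zz\le x_zy_z=\eta$. Since $y_z$ increases with $z$ and $H'(0)=0$, the function $H$ is concave.

(a) We claim that $\partial_xg$ is nonincreasing in $x$ and nondecreasing in $y$, and that $\partial_yg$ is nondecreasing in $x$ and nonincreasing in $y$. For $H(y-x)$ this follows from concavity. For $G$ on $x<y$ it follows from

$$\partial_{xx}G=0,\qquad \partial_{xy}G=2y\ge0,\qquad \partial_{yy}G=2(x-y)\le0,$$

and on $x>y$ it follows by symmetry. A horizontal or vertical segment meets the diagonal and the hyperbola at most once each. Since $\nabla g$ is continuous, the claim holds everywhere.

Consequently $e\cdot\nabla g(p+te+e')\le e\cdot\nabla g(p+te)$ for $e,e'\in C$. Integrating over $t\in[0,1]$ proves (a).

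(b) By (A.2), $G$ increases in the direction $(1,1)$ above the hyperbola. Thus $g(x,y)\ge H(y-x)-H(1)$, which is nonnegative for $|y-x|\le1$. By (A.1) and (A.3), both partial derivatives have absolute value at most $1+\eta\le4/3$ on the unit square.

(c) Integrating (A.3) gives $1/3\le\gamma\le1/3+\eta$. Also $G(1,1)=2/3-2\eta\ge0$ and $H(0)=-\frac43\eta^{3/2}\le0$. Hence

$$g(1,1)=\gamma+G(1,1)-H(0)\ge\gamma+2/3-2\eta\ge1/3.$$

It follows that

$$\frac{\gamma}{g(1,1)}\le\frac{\gamma}{\gamma+2/3-2\eta}\le\frac{1/3+\eta}{1-\eta}\le\frac13+2\eta,$$

where the last step uses $\eta\le1/3$. ∎

**Proof of Proposition 6.** Put $p(X)=(u(X),v(X))/m$. By (i), this point lies in $[0,1]^2$, so $f_u\ge0$ by Lemma 4(b).

Let $X\prec Y\prec Z$, and take $Y'$ from (iii). By (ii), the vectors $e=p(Y)-p(X)$ and $e'=p(Y')-p(X)$ lie in $C$. By (iii) and the definition of $v$, we have $p(Z)=p(X)+e+e'$. Lemma 4(a) shows that $Y'$ is a partner of $Y$ for $f_u$. Proposition 3 completes the proof. ∎

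**Proof of Lemma 7.** Let $f_0(X)=H(1-\dim X/m)-H(1)$. This function does not depend on $u$, and $f_0\le\gamma$. If $X$ is not exposed, then $f_u=f_0$ at $X$ and at all its neighbors.

Fix the random bits of the algorithm and answer its queries according to $f_0$. This produces at most $Q$ query points and one output, none of which depends on $u$. With probability at least $1-(Q+1)\delta$, none of these points is exposed. In that event, induction on the queries shows that the run on $f_u$ is identical, and its output has value at most $\gamma$.

By (i), $\max f_u\ge g(1,1)$. So in this event the ratio obtained is at most $1/3+2\eta$, by Lemma 4(c). Otherwise it is at most $1$. Averaging over $u$ and the random bits proves the lemma. ∎

**Proof of Proposition 8.** Here $v(X)=n-\dim(X+O)$, and (i) and (ii) are immediate.

For (iii), suppose first that $u(Z)-u(X)\in\{0,2\}$. By (ii), every middle element then has value $(u(X)+u(Z))/2$. Suppose next that $u(Z)-u(X)=1$. Then $Y_0=X+(Z\cap O)$ is the unique middle element with value $u(Z)$, and all others have value $u(X)$. We pair $Y_0$ with each of the others.

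For the tail bound, let $t=\dim X$. Let $j$ be the least positive integer with $j(j+m-t)>s$. If $u(X)v(X)>s$, then $u(X)\ge j$, so $O$ contains a $j$-dimensional subspace of $X$. We may assume $j\le\min\{t,m\}$, since otherwise this is impossible. The number of $j$-dimensional subspaces of $X$ is at most

$$q^{j(t-j)}\prod_{i\ge1}(1-q^{-i})^{-1}\le4q^{j(t-j)}.$$

Each lies in $O$ with probability

$$\prod_{i=0}^{j-1}\frac{q^m-q^i}{q^{2m}-q^i}\le q^{-jm}.$$

The union bound gives $4q^{-j(j+m-t)}\le4q^{-s}$. ∎

**Proof of Proposition 9.** *Profile.* We have $v(X)=\operatorname{tr}\big(\Pi_{O^\perp}(I-\Pi_{TX})\big)$ and $TO=O$, which gives (i). If $X\prec Y$, then $\Pi_{TY}-\Pi_{TX}$ is a projection of rank one, which gives (ii). For (iii), choose $Y'$ with $TY'=TX\oplus\big(TZ\cap(TY)^\perp\big)$. Then $\Pi_{TY}+\Pi_{TY'}=\Pi_{TX}+\Pi_{TZ}$.

*Lipschitz bound.* The range of $T^{-1}\Pi_{TX}$ is $X$, and $(I-\Pi_{TX'})T\Pi_{X'}=0$. Hence

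$$(I-\Pi_{TX'})\Pi_{TX}=(I-\Pi_{TX'})\,T\,(I-\Pi_{X'})\Pi_X\,T^{-1}\Pi_{TX}.$$

The operator norms satisfy $\|T\|\,\|T^{-1}\|=1/\varepsilon$. Any two orthogonal projections satisfy

$$\|P-P'\|_F^2=\|(I-P')P\|_F^2+\|(I-P)P'\|_F^2.$$

Applying the first identity in both orders gives $\|\Pi_{TX}-\Pi_{TX'}\|_F\le\varepsilon^{-1}\|\Pi_X-\Pi_{X'}\|_F$. The bounds for $u$ and $v$ follow from the Cauchy–Schwarz inequality, since $\|\Pi_O\|_F=\|\Pi_{O^\perp}\|_F=\sqrt m$.

*Reduction to dimension $m$.* By (ii), $u$ is nondecreasing and $v$ is nonincreasing. They are equal in dimension $m$. Hence $\min\{u(X),v(X)\}\le u(\hat X)$ for any fixed $m$-dimensional $\hat X$ comparable with $X$. It thus suffices to bound $u(X)$ when $\dim X=m$. By rotation invariance, we may let $O$ be the span of the first $m$ coordinates and let $X$ be uniformly random.

*Expectation.* Realize $X$ as the column span of an $n\times m$ standard Gaussian matrix. Put $r=\lceil\varepsilon m\rceil+1$, so that $2\le r<m$. Let $X_0$ be the span of the first $m-r$ columns. Let $M_1$ and $M_2$ be the upper and lower $m\times(m-r)$ blocks of these columns, and put $S_i=M_i^\top M_i$. Then

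$$u(X_0)=\operatorname{tr}\big(S_1(S_1+\varepsilon^{-2}S_2)^{-1}\big)\le\varepsilon^2\operatorname{tr}(S_1S_2^{-1}).$$

The matrices $S_1$ and $S_2$ are independent, and $\mathbb ES_1=mI$. A standard $d\times d$ Wishart matrix with $m>d+1$ degrees of freedom has expected inverse $I/(m-d-1)$ [10, Section 3.2]. Thus $\mathbb ES_2^{-1}=I/(r-1)$. By (ii),

$$\mathbb Eu(X)\le r+\mathbb Eu(X_0)\le r+\frac{\varepsilon^2m(m-r)}{r-1}\le2\varepsilon m+2.$$

*Concentration.* If $F$ is $L$-Lipschitz on $SO(n)$ for the Frobenius norm and $U$ is Haar distributed, then

$$\Pr[F(U)\ge\mathbb EF+s]\le\exp\!\big(-(n-2)s^2/(24L^2)\big)$$

by [9, Theorem 5.17]. Take $F(U)=u(UO)$, which has the distribution of $u(X)$. Since $\|\Pi_{UO}-\Pi_{U'O}\|_F\le2\|U-U'\|_F$, we may take $L=2\sqrt m/\varepsilon$. With $s=\varepsilon m$, the bound is $\exp(-\varepsilon^4n(n-2)/192)$, as required. ∎

**Proof of Theorem 10.** By Lemma 2, every pair $X\prec Y$ in the current interval $[A,B]$ satisfies $-\beta\le f(Y)-f(X)\le\alpha$. In particular,

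$$|f(Y)-f(X)|\le\max\{\alpha,\beta\},$$

and $\max\{\alpha,\beta\}\ge0$.

We keep $W$ inside $[A,B]$ by replacing it with $W\vee A'$ when $A$ is updated, and with $W\wedge B'$ when $B$ is updated. By modularity, $W$ either stays fixed or moves to a neighbor in $[A,B]$. Hence $f(W)$ decreases by at most $\max\{\alpha,\beta\}$. The sum $f(A)+f(B)$ increases by exactly this amount. Thus $f(A)+f(B)+f(W)$ never decreases. At termination, all three elements equal the output. ∎

**Proof of Theorem 11.** (a) Set

$$s=\log_q(Q+1)+n,\qquad \eta=\frac{s+m}{m^2}=\frac{4\log_q(Q+1)+6n}{n^2}.$$

The asserted bound equals $1/3+2\eta+2/n$. It is trivial if $\eta>1/3$, so assume $\eta\le1/3$ and use the random profile of Proposition 8.

Passing to a neighbor changes exactly one of $u$ and $v$ by one, so it changes $uv$ by at most $m$. An exposed $X$ therefore has $u(X)v(X)>s$, which has probability at most $\delta=4q^{-s}$. Since $(Q+1)\delta=4q^{-n}\le2/n$, Proposition 6 and Lemma 7 give (a).

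(b) We use partial enumeration, a standard device (see, e.g., [14]). Run Algorithm 1 from every $A_0$ of dimension at most $k$, and return the best output. Each such $A_0$ is spanned by $k$ vectors, so there are at most $q^{kn}$ runs. An iteration with $\dim B-\dim A=j$ inspects at most $2(q^j-1)$ subspaces. Each run therefore makes at most $4q^n$ value queries.

Let $X^*$ be optimal and let $t=\dim X^*$. We claim that some $A_0\le X^*$ of dimension at most $k$ has $f(A_0)\ge(k/n)f(X^*)$. If $t\le k$, take $A_0=X^*$. Otherwise, build a chain $\bot=X_0\prec\dots\prec X_t=X^*$, choosing each $X_{i+1}\le X^*$ to maximize $f$. By Lemma 2, the increments along this chain are nonincreasing. Since $f(\bot)\ge0$, we get $f(X_k)\ge(k/t)f(X^*)$, which proves the claim.

By Theorem 10, the run from this $A_0$ returns a value of at least $(1+k/n)f(X^*)/3$.

(c) We have $\log_qQ\ge4n$ and $n\ge4$. Hence

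$$8\log_q(Q+1)+14n\le8\log_qQ+16n\le12\log_qQ,$$

and (a) gives the upper bound. For the lower bound, apply (b) with $k=\lfloor\lambda n\rfloor-2$. Then $k\ge\lambda n-3\ge\lambda n/4$ and $4q^{(k+1)n}\le q^{(k+2)n}\le Q$. ∎

**Proof of Theorem 12.** Take $\eta=4\varepsilon$ and the random profile (4.2). By Lemma 4(b) and Proposition 9,

$$|f_u(X)-f_u(X')|\le\frac{8}{3\varepsilon\sqrt m}\|\Pi_X-\Pi_{X'}\|_F\le\frac{4}{\varepsilon\sqrt n}\|\Pi_X-\Pi_{X'}\|_F.$$

Since $\max f_u\ge1/3$, the function $f_u$ satisfies (5.1). By Proposition 6, it belongs to the class.

Suppose that $\min\{u(X),v(X)\}\le3\varepsilon m+2$. By (ii), at $X$ and at all its neighbors we have $\min\{u,v\}\le3\varepsilon m+3\le4\varepsilon m$. Hence $uv\le\eta m^2$ at these points, and $X$ is not exposed. By Proposition 9, Lemma 7 applies with $\delta=\exp(-c\,\varepsilon^4n^2)$. ∎

**Proof of Theorem 13.** Under either hypothesis, (3.1) holds for all distinct middle elements $Y$ and $Y'$. For a strong DR-submodular function, this is seen by writing $Y'=X\vee a$ and $Z=Y\vee a$. We use only this condition.

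Let $O$ be a maximizer and let $r=\dim O$. We may assume $f(O)=1$ and $n>16$. Taking annihilators under the standard bilinear form preserves our condition and the uniform distributions, so we may also assume $r\le n/2$. The algorithm samples $\bot$, so the case $r=0$ is trivial. Let $r\ge1$.

*Symmetrization.* Let $\bar f$ be the average of $f$ over the group of invertible linear maps that preserve $O$. Then $\bar f$ is nonnegative, satisfies the same condition, and has the same mean as $f$ in each dimension. Say that $X$ has *type* $(i,j)$ if $\dim(X\cap O)=i$ and $\dim X=i+j$. Here $0\le i\le r$ and $0\le j\le n-r$. Choosing bases adapted to $X$ and $O$ shows that the group is transitive on each type. Thus $\bar f(X)=\varphi(i,j)$ for some function $\varphi$ with $\varphi(r,0)=1$.

*Interior types.* Let $i<r$ and $j>0$. Choose $X$ of type $(i,j-1)$ and $Z\ge X$ of type $(i+1,j)$. As in the proof of Proposition 8, exactly one of the $q+1\ge3$ middle elements has type $(i+1,j-1)$, and the others have type $(i,j)$. Applying (3.1) to two of the others gives

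$$\varphi(i,j)\ge\tfrac12\varphi(i,j-1)+\tfrac12\varphi(i+1,j). \tag{A.4}$$

*Boundary types.* Applying (3.1) below $O$ and above $O$ shows that $\varphi(\cdot,0)$ and $\varphi(r,\cdot)$ are concave. They are also nonnegative. Hence, if $j=0$ or $i=r$, and $D=i+j$, then

$$\varphi(i,j)\ge1-\frac{(r-D)_+}{r}-\frac{(D-r)_+}{n-r}, \tag{A.5}$$

where $x_+=\max\{x,0\}$.

*A random walk.* Let $s=\lceil\sqrt n\rceil\le n/2$, and start at any type with $i+j=r+s$. At each step, move to $(i,j-1)$ or to $(i+1,j)$ with equal probability. Stop when $j=0$ or $i=r$. Let $\tau\le n$ be the stopping time, and let $D$ be the final value of $i+j$.

The sum $i+j$ performs a simple random walk, so $\mathbb ED=r+s$ and $\operatorname{Var}D=\mathbb E\tau$. The expected number of steps that increase $i$ is $\mathbb E\tau/2$, and there are at most $r$ such steps. Hence $\operatorname{Var}D\le2r$. Apply the inequality $(\xi-s)_+\le\xi^2/(4s)$ to $\xi=r+s-D$. This gives

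$$\mathbb E(r-D)_+\le\frac r{2s},\qquad \mathbb E(D-r)_+=s+\mathbb E(r-D)_+\le s+\frac r{2s}.$$

By (A.4), the value of $\varphi$ at the starting type is at least its expected final value. By (A.5) and $r\le n/2$, the latter is at least

$$1-\frac1{2s}-\frac{s+r/(2s)}{n-r}\ \ge\ 1-\frac1s-\frac{2s}{n}\ \ge\ 1-\frac4{\sqrt n}.$$

This holds for every type of dimension $r+s$. A uniformly random subspace of that dimension therefore has expected value at least $1-4/\sqrt n$, and the algorithm samples one such subspace. ∎
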